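\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathbf{i}}
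\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title[The closure of neural networks with constrained weights]{The closure of neural networks with constrained weights and arbitrary activation function over non-compact domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine exactly which functions can be approximated over a non-compact domain by single-hidden-layer neural networks whose weight vectors lie in a prescribed open set. The activation function may grow arbitrarily fast, and the result covers weighted $C^k$-spaces, $L^p$-spaces, and weighted Sobolev spaces controlled by any log-convex growth function $\psi$. The closure is spanned by plane waves and polynomials, which can be read off from the spectrum of the activation function. A sharp dichotomy follows. If $\int_1^\infty r^{-2}\log\psi(r)\,dr$ diverges, then every non-polynomial activation function is universal with weight vectors from any set of positive measure. If it converges, then universality in the weighted $C^k$-space holds exactly when the products of weight vectors and spectral points are dense. For weight vectors in a ball, we remove the convexity assumption and prove that the closures obtained from all activation functions are totally ordered by inclusion.
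\end{abstract}

\maketitle

\section{Introduction}

Artificial neural networks go back to McCulloch and Pitts~\cite{mp43}, and their approximation theory begins with the universal approximation theorems (UATs) of Cybenko~\cite{cybenko89} and Hornik et al.~\cite{hsw89}. Over compact domains this theory is well understood. Leshno et al.~\cite{leshno93} showed that a continuous activation function is universal if and only if it is not a polynomial. Moreover, the weight vectors can be severely constrained without losing universality, see Stinchcombe and White~\cite{sw90}, Hornik~\cite{hornik93}, and Pinkus~\cite{pinkus99}.

Over non-compact domains, Hornik~\cite{hornik91} treated bounded activation functions in $L^p$-spaces with finite measure, while Ito~\cite{ito92} and van Nuland~\cite{vannuland24} studied uniform approximation. Cuchiero et al.~\cite{cst23} introduced Korevaar's version~\cite{korevaar65} of Wiener's Tauberian theorem as a tool for weighted spaces. With this tool, Neufeld and Schmocker~\cite{ns24} proved that non-polynomial activation functions are universal in polynomially weighted $C^k$-spaces and in the associated Sobolev spaces. Infinite-dimensional extensions are given by Schmocker and Teichmann~\cite{st26}. The proof in \cite{ns24} selects one non-zero frequency of the activation function and moves it to any desired position by rescaling the weight vector. It therefore needs all weight vectors to be available, and it needs the activation function to have a Fourier transform. This leaves open what the networks can approximate when their weight vectors are bounded, positive, or close to an initialization, and when the activation function grows faster than every polynomial.

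In this paper, we answer both questions by computing the closure. To every activation function $\rho$ we attach a set $\Sigma^*(\rho)\subseteq\R\setminus\{0\}$ of frequencies and a degree $n(\rho)$, neither of which depends on the function space. For weight vectors in an open set $\cA$, Theorem~\ref{ThmClosure} states that the networks have the same closed span as
\[
\big\{u\mapsto\cos(\xi a^\top u-b):\ \xi\in\Sigma^*(\rho),\ a\in\cA,\ b\in\R\big\}\ \cup\ \big\{\text{polynomials of degree at most } n(\rho)\big\}.
\]
This holds in every function space controlled by a log-convex growth function $\psi$, however large, and the UAT of \cite{ns24} is the case $\psi(r)=(1+r)^\gamma$ and $\cA=\R^m$. Whether a constraint on the weight vectors can destroy universality is decided by the integral $\int_1^\infty r^{-2}\log\psi(r)\,dr$. For instance, ReLU networks with positive weight vectors and at least two inputs are dense in $L^p(\exp(-\|u\|^\beta)du)$ if and only if $\beta\geq1$.

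The main difficulty arises when this integral diverges. In this range there are no band-limited test functions, and Wiener's Tauberian theorem is false in general (see Nyman~\cite{nyman50} and Vretblad~\cite{vretblad73}). We replace it by unique continuation in the weight vector. We average over the bias with a kernel that decays fast enough to absorb the activation function, and whose effective bandwidth grows only like the partial logarithmic integrals of $\psi$. By the Abel--Dini theorem, the average is then quasianalytic in the sense of Beurling~\cite{beurling61}. When the integral converges, we work with the spectrum in the sense of Beurling and Domar~\cite{domar56}, and most of the effort goes into the frequency zero. One step there, the approximation of entire functions of exponential type zero by polynomials, is a variant of classical results (see \cite{lm64,borichev01} and \cite[Chapter~VI]{koosis88}).

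Finally, for weight vectors in a ball we allow every non-decreasing $\psi$. The smallest radius that gives universality is then determined by the classical type problem for measures \cite{bs11,poltoratski13}, and any two activation functions turn out to be comparable in expressive power. Here we use the difference quotient method from Bernstein's approximation problem (see \cite{koosis88,pitt83}) and follow de Branges' proof of his ordering theorem~\cite{debranges68}. These methods apply because a difference quotient of a smooth neuron is an integral of neurons with smaller weights.

\subsection{Outline}

Section~\ref{SecClosure} states the closure theorem and its consequences. Section~\ref{SecBall} treats weight vectors in a ball under general growth functions. All proofs are collected in Section~\ref{SecProofs}.

\subsection{Notation}

We fix $m,d\in\N$ and $k\in\N_0$. For $R\in(0,\infty]$, let $B_R:=\{a\in\R^m:\|a\|<R\}$. For $S\subseteq\R$ and $\cA\subseteq\R^m$, let $S\cA:=\{\xi a:\xi\in S,\,a\in\cA\}$. We write $\cP_n$ for the polynomial maps $\R^m\to\R^d$ of degree at most $n$, where $\cP_{-1}:=\{0\}$ and $\cP_\infty:=\bigcup_n\cP_n$. The Fourier transform is $\widehat f(\xi):=\int e^{-\ii\xi s}f(s)\,ds$, and $\sinc z:=\sin(z)/z$. Integrals without limits are taken over $\R$. An entire function is of \emph{type zero} if it is $O(e^{\eps|z|})$ for every $\eps>0$.

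For continuous $f:\R\to\R$ and non-decreasing $\Omega:[0,\infty)\to[1,\infty)$, we set
\[
M_f(r):=\max\Big(1,\max_{|t|\leq r}|f(t)|\Big),\qquad J(\Omega):=\int_1^\infty\frac{\log\Omega(r)}{r^2}\,dr .
\]
A \emph{growth function} is a continuous, non-decreasing, and unbounded function $\psi:[0,\infty)\to[1,\infty)$. It is \emph{log-convex} if $t\mapsto\log\psi(e^t)$ is convex. Examples are $(1+r)^\gamma$, $\exp(cr^\beta)$, and $\exp(e^r)$, for $\gamma,c,\beta>0$. We denote by $C^k_\psi$ the Banach space of all $f\in C^k(\R^m;\R^d)$ with $\partial_\alpha f(u)=o(\psi(\|u\|))$ as $\|u\|\to\infty$ for all $|\alpha|\leq k$, equipped with the norm $\max_{|\alpha|\leq k}\sup_u\|\partial_\alpha f(u)\|/\psi(\|u\|)$.

\section{The closure of neural networks}
\label{SecClosure}

\begin{definition}
For $\rho\in C^0(\R)$ and $\cA\subseteq\R^m$, let $\NN^{\rho,\cA}$ be the vector space of all functions
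\[
\R^m\ni u\ \mapsto\ \sum_{n=1}^N y_n\,\rho\big(a_n^\top u-b_n\big)\in\R^d,\qquad N\in\N,\ a_n\in\cA,\ b_n\in\R,\ y_n\in\R^d .
\]
In particular, $\cT(\Lambda):=\NN^{\cos,\Lambda}$ consists of the trigonometric polynomials with frequencies in $\Lambda\subseteq\R^m$.
\end{definition}

We use the framework of \cite[Assumption~2.3]{ns24} with a general growth function in place of $(1+r)^\gamma$.

\begin{assumption}
\label{Ass}
Let $\psi$ be a growth function, and let $X$ be a Banach space of (equivalence classes of) functions $U\to\R^d$, where $U\subseteq\R^m$, such that restriction to $U$ maps $C^k_\psi$ continuously onto a dense subspace of $X$.
\end{assumption}

We suppress the restriction map and take all closures of function classes in $X$.

\begin{example}
\label{ExSpaces}
Assumption~\ref{Ass} holds for the following spaces:
\begin{enumerate}[(a)]
\item $C^k_\psi$ itself, and $C^0(U;\R^d)$ for compact $U$ and $k=0$.
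\item $L^p(\mu;\R^d)$ for $p\in[1,\infty)$, $k=0$, and a Borel measure $\mu$ with $\int_U\psi(\|u\|)^p\mu(du)<\infty$.
\item The weighted Sobolev space $W^{k,p}(U,w;\R^d)$, if $U$ is open with the segment property, $w$ is bounded and is bounded away from zero on bounded sets, and $\int_U\psi(\|u\|)^pw(u)\,du<\infty$. Here, denseness follows from \cite[Proposition~4.5]{ns24}.
\end{enumerate}
\end{example}

For $R\in(0,\infty]$, we call $\rho\in C^k(\R)$ \emph{$R$-admissible} if $\rho^{(j)}(ct)=o(\psi(|t|))$ as $|t|\to\infty$, for all $c\in(0,R)$ and $j=0,\dots,k$. This only says that the networks belong to the weighted space.

\begin{lemma}
\label{LemAdm}
Let $\cA\subseteq\R^m$ be non-empty and open, $R:=\sup_{a\in\cA}\|a\|$, and $\rho\in C^k(\R)$. Then $\NN^{\rho,\cA}\subseteq C^k_\psi$ if and only if $\rho$ is $R$-admissible. In this case, $(a,b)\mapsto y\rho(a^\top\cdot-b)$ is continuous from $B_R\times\R$ to $C^k_\psi$ for every $y\in\R^d$.
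\end{lemma}

\subsection{The spectrum of an activation function}

If $J(M_\rho)<\infty$, let $\cS_\rho$ be the space of continuous $\phi:\R\to\C$ such that $(1+|t|)^nM_\rho(n|t|)\phi(t)$ is bounded for every $n\in\N$. A \emph{filter} is a real and even $\phi\in\cS_\rho$ such that $\widehat\phi$ has compact support and equals $1$ near the origin.

\begin{definition}
\label{DefSpec}
Let $\rho\in C^0(\R)$. If $J(M_\rho)=\infty$, we set $\Sigma(\rho):=\R$. Otherwise, $\Sigma(\rho)$ is the set of $\xi\in\R$ such that every neighborhood of $\xi$ contains $\supp\widehat\phi$ for some $\phi\in\cS_\rho$ with $\int\rho\phi\,dt\neq0$. We call $\Sigma(\rho)$ the \emph{spectrum} of $\rho$ and put $\Sigma^*(\rho):=\Sigma(\rho)\setminus\{0\}$.

If $0$ is an isolated point of $\Sigma(\rho)$, we set $\rho_0:=\rho*\phi$ for a filter $\phi$ with $\supp\widehat\phi\cap\Sigma(\rho)=\{0\}$. Then $n(\rho)$ denotes the degree of $\rho_0$, with $n(\rho):=\infty$ if $\rho_0$ is not a polynomial. In all other cases, $n(\rho):=-1$.
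\end{definition}

The spectrum is closed and symmetric. If $\rho$ grows at most polynomially, it is the support of the distributional Fourier transform of $\rho$. Lemma~\ref{LemSpec} shows that $\rho_0$ does not depend on the filter and is entire of type zero, and that $\Sigma(\rho)\subseteq\{0\}$ for every entire $\rho$ of type zero with $J(M_\rho)<\infty$.

\begin{example}
The first row of the following table comes from \cite[Example~3.3]{ns24}.
\begin{center}
\begin{tabular}{l|c|c}
Activation function $\rho(s)$ & $\Sigma(\rho)$ & $n(\rho)$\\ \hline
ReLU, sigmoid, $\tanh$, softplus & $\R$ & $-1$\\
$e^s$, $e^{s^2}$ & $\R$ & $-1$\\
$\sinc s$ & $[-1,1]$ & $-1$\\
$\cos s$ & $\{-1,1\}$ & $-1$\\
$s+\sin^2s$ & $\{-2,0,2\}$ & $1$\\
polynomial of degree $n\geq0$ & $\{0\}$ & $n$\\
$\cosh\sqrt s=\sum_{n\geq0}s^n/(2n)!$ & $\{0\}$ & $\infty$
\end{tabular}
\end{center}
\end{example}

\subsection{Closure and universal approximation}

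The following is our main result.

\begin{theorem}
\label{ThmClosure}
Let $X$ satisfy Assumption~\ref{Ass} with log-convex $\psi$. Let $R\in(0,\infty]$, let $\rho$ be $R$-admissible, and let $\cA\subseteq B_R$ be non-empty and open. Then $\cP_{n(\rho)}\subseteq C^k_\psi$ and
\[
\overline{\NN^{\rho,\cA}}=\overline{\cT\big(\Sigma^*(\rho)\cA\big)+\cP_{n(\rho)}} .
\]
\end{theorem}

The theorem has opposite consequences according to whether $J(\psi)$ is infinite or finite. In the first case, $\cA$ does not even have to be open.

\begin{theorem}
\label{ThmLight}
Let $X$ satisfy Assumption~\ref{Ass} with log-convex $\psi$ and $J(\psi)=\infty$. Let $\rho$ be $R$-admissible and non-polynomial. Then $\NN^{\rho,\cA}$ is dense in $X$ for every Borel set $\cA\subseteq B_R$ of positive Lebesgue measure.
\end{theorem}

\begin{corollary}
\label{CorHeavy}
In the setting of Theorem~\ref{ThmClosure}, let $J(\psi)<\infty$. Assume that $X$ is $C^k_\psi$, $L^p(w\,du;\R^d)$, or $W^{k,p}(\R^m,w;\R^d)$, where $w(u)\geq1/\Omega(\|u\|)$ on $\R^m$ for some growth function $\Omega$ with $J(\Omega)<\infty$. Then $\NN^{\rho,\cA}$ is dense in $X$ if and only if $\Sigma^*(\rho)\cA$ is dense in $\R^m$.
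\end{corollary}

\begin{example}
Let $X=L^p(\exp(-\|u\|^\beta)du;\R^d)$ with $\beta>0$, and take $\psi(r)=\exp(r^\beta/(2p))$.
\begin{enumerate}
\item For $m\geq2$, networks with ReLU, sigmoid, or softplus activation and $\cA=(0,\infty)^m$ are dense if and only if $\beta\geq1$.
\item For $\beta\in(1/2,1)$, the non-polynomial activation function $\cosh\sqrt s$ is not universal, even with $\cA=\R^m$. The closure of its networks equals the closure of the polynomials.
\item Let $\beta\geq1$ and let $\rho$ be $R$-admissible and non-polynomial. Sample the weight vectors from any probability density on $B_R$ and the biases from any law with support $\R$, all independently. Then almost surely the sampled neurons, with free readouts, span a dense subspace. This follows from Theorem~\ref{ThmLight} and Lemma~\ref{LemAdm}, since an i.i.d.\ sample is almost surely dense in the support of its law.
\end{enumerate}
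\end{example}

\begin{remark}
These results contain the following UATs.
\begin{enumerate}
\item The UAT of Neufeld and Schmocker~\cite[Theorem~2.7]{ns24}. Indeed, a non-polynomial function of polynomial growth has $\Sigma^*(\rho)\neq\emptyset$, so that $\Sigma^*(\rho)\R^m=\R^m$.
\item For continuous activation functions, the UAT of Leshno et al.~\cite{leshno93} over compact domains and its version with small weight vectors \cite{hornik93,pinkus99}. Indeed, for $k=0$ every continuous $\rho$ is $\infty$-admissible for a sufficiently large log-convex $\psi$, and Theorem~\ref{ThmLight} applies.
\end{enumerate}
\end{remark}

\section{Bounded weight vectors and comparison of activation functions}
\label{SecBall}

In this section, $\cA$ is a ball and $\psi$ need not be log-convex. We call $\tau(\rho):=\sup(\Sigma(\rho)\cup\{0\})\in[0,\infty]$ the \emph{bandwidth} of $\rho$. If it is positive, then the closure depends on the activation function and on the radius only through their product $R\tau(\rho)$.

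\begin{theorem}
\label{ThmBall}
Let $X$ satisfy Assumption~\ref{Ass} and let $\rho$ be $R$-admissible with $\tau(\rho)>0$. Then $\overline{\NN^{\rho,B_R}}=\overline{\cT(B_{R\tau(\rho)})}$.
\end{theorem}

\begin{remark}
For $m=d=1$ and a finite measure $\mu$, the \emph{exponential type} $T(\mu)$ is the infimum of all $\sigma>0$ such that $\cT(B_\sigma)$ is dense in $L^2(\mu)$, see \cite{bs11,poltoratski13}. In the setting of Theorem~\ref{ThmBall}, the networks are thus dense in $L^2(\mu)$ if $R\tau(\rho)>T(\mu)$ and are not dense if $R\tau(\rho)<T(\mu)$.
\end{remark}

For log-convex $\psi$, the remaining case $\tau(\rho)=0$ gives the spaces $\overline{\cP_n}$ by Theorem~\ref{ThmClosure}. For general $\psi$ we have no explicit description in this case, but the closures still form a single chain.

\begin{theorem}
\label{ThmOrder}
Let $X$ satisfy Assumption~\ref{Ass}, and let $\rho_j$ be $R_j$-admissible for $j=1,2$. Then one of the spaces $\overline{\NN^{\rho_1,B_{R_1}}}$ and $\overline{\NN^{\rho_2,B_{R_2}}}$ contains the other.
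\end{theorem}

\section{Proofs}
\label{SecProofs}

\subsection{Auxiliary results}

Besides the theorems of Paley--Wiener and Hadamard, we use the following classical facts.
\begin{enumerate}[label={\upshape(F\arabic*)}]
\item\label{F1} If $F\not\equiv0$ is bounded and continuous on $\{\im z\geq0\}$ and holomorphic in the interior, then $\int\log|F(x)|\,(1+x^2)^{-1}dx>-\infty$ (see \cite[Section~III.G]{koosis88}).
\item\label{F2} If $f$ is entire of exponential type at most $\sigma$ and $\int\log^+|f(t)|\,(1+t^2)^{-1}dt<\infty$, then
\[
\log|f(z)|\leq\sigma|\im z|+\frac1\pi\int\frac{|\im z|\log^+|f(t)|}{|t-z|^2}\,dt,\qquad z\notin\R
\]
(see \cite[Section~III.E]{koosis88}). In particular, an entire function of type zero with polynomial growth on a line is a polynomial.
\item\label{F3} (Beurling \cite{beurling61}, see \cite[Section~VII.B]{koosis88}.) Let $\Phi$ be continuous on a compact interval $I$, and let $Q\subset\C$ be a closed rectangle with base $I$. For $x\geq1$, let $e^{-\mathfrak m(x)}$ be the infimum of $\sup_I|\Phi-F|$ over all $F$ that are continuous on $Q$, holomorphic in its interior, and bounded by $e^x$. If $\int_1^\infty\mathfrak m(x)x^{-2}dx=\infty$ and $\Phi$ vanishes on a set of positive measure, then $\Phi=0$ on $I$.
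\item\label{F4} (de Branges \cite[Lemma~8]{debranges68}.) If $F_1,F_2$ are entire of type zero and $\min(|F_1(z)|,|F_2(z)|)\leq C/|\im z|$ for all $z\notin\R$, then $F_1\equiv0$ or $F_2\equiv0$.
\end{enumerate}

We write $\psi_\theta(r):=\psi(\theta r)$. This rescaling preserves log-convexity and the finiteness or divergence of $J(\psi)$. For log-convex $\psi$, let $\omega:=\log\psi$ and $\lambda(r):=r\omega'(r)$, with the right derivative. Then $\lambda$ is non-negative and non-decreasing, and
\begin{equation}
\label{EqTangent}
\psi(r)\geq\psi(r_0)\,(r/r_0)^{\lambda(r_0)}\qquad\text{for all } r,r_0>0 .
\end{equation}
Moreover, $\psi(qr)/\psi(r)$ is non-decreasing in $r$ for $q\geq1$. Either $\psi$ is polynomially bounded, or $\lambda(r)\to\infty$ and $r^n=o(\psi(r))$ for all $n$. In the latter case we call $\psi$ \emph{super-polynomial}. Constants $C$ may change from line to line.

\subsection{Proof of results in Section~\ref{SecClosure}}

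\subsubsection{Reduction to one dimension}

For $0<c_0<c$ and $K:=c/(c-c_0)$, we have
\begin{equation}
\label{EqSplit}
|as+b|\leq\max(c|s|,K|b|)\qquad\text{for } |a|\leq c_0 \text{ and } s,b\in\R,
\end{equation}
as one sees by distinguishing whether $|b|\leq(c-c_0)|s|$. If $\rho$ is $R$-admissible and $c<R$, then \eqref{EqSplit} and the fact that $\psi$ is non-decreasing and unbounded give
\begin{equation}
\label{EqDom}
|\rho(as+b)|\leq M_\rho(c|s|)\,M_\rho(K|b|),\qquad M_\rho(cr)=o(\psi_\theta(r))\ \text{ for all }\theta\in(c/R,1).
\end{equation}
The same holds for $\rho^{(j)}$, $j\leq k$. This bound justifies the routine uses of Fubini's theorem and dominated convergence below.

\begin{proof}[Proof of Lemma~\ref{LemAdm}]
Let $\NN^{\rho,\cA}\subseteq C^k_\psi$ and $c<R$. Choose $a\in\cA$ with $\|a\|>c$. Evaluating $\rho(a^\top\cdot)$ and its derivatives in direction $a$ at $u=cta/\|a\|^2$ shows that $\rho$ is $R$-admissible. Conversely, by \eqref{EqDom}, the derivatives of a neuron are $o(\psi(\|u\|))$ locally uniformly in $(a,b)\in B_R\times\R$. Together with uniform continuity on compact sets, this gives membership and continuity.
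\end{proof}

Let $\cH_\psi$ be the space of real $h\in C^\infty(\R)$ with $\int\psi_\theta(|s|)|h^{(j)}(s)|\,ds<\infty$ for all $\theta\in(0,1)$ and $j\in\N_0$. As in \cite{hornik91,ns24}, we remove the derivatives from a functional by mollifying it. We regard every $l\in X^*$ as a functional on $C^k_\psi$.

\begin{lemma}
\label{LemProfile}
The space $\cT(\R^m)$ is dense in $X$. Moreover, for every $l\in X^*$ and every unit vector $v\in\R^m$, there is a set $H(l,v)\subseteq\cH_\psi$ with the following property. If $f\in C^k(\R)$ satisfies $f^{(j)}(s)=o(\psi_\theta(|s|))$ for some $\theta<1$ and all $j\leq k$, then
\[
l\big(yf(v^\top\cdot+t)\big)=0\ \text{ for all } y,t\quad\Longleftrightarrow\quad\int f(s+t)h(s)\,ds=0\ \text{ for all } t \text{ and } h\in H(l,v).
\]
In particular, if $H(l,v)=\{0\}$ for every $v$, then $l=0$.
\end{lemma}

\begin{proof}
Truncation and mollification show that $C_c^\infty(\R^m;\R^d)$ is dense in $C^k_\psi$. By Fourier inversion, each of its elements is a Bochner integral in $C^k_\psi$ of elements of $\cT(\R^m)$. This proves the first claim.

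Fix $y\in\R^d$. The functional $\ell(f):=l(yf(v^\top\cdot))$ is bounded with respect to the norm of $(f^{(j)}/\psi(|\cdot|))_{j\leq k}$ in $C_0(\R)^{k+1}$. By the theorems of Hahn--Banach and Riesz, $\ell(f)=\sum_{j\leq k}\int f^{(j)}d\nu_j$ for signed measures with $\int\psi(|x|)\,|\nu_j|(dx)<\infty$. For real $\chi\in C_c^\infty(\R)$, put
\[
h(s):=\sum_{j\leq k}(-1)^j\int\chi^{(j)}(s-x)\,\nu_j(dx).
\]
Since $\psi_\theta(|x+t|)\leq C\psi(|x|)$ for bounded $t$, we have $h\in\cH_\psi$. Integration by parts gives $\int fh\,ds=\int\chi(t)\,\ell(f(\cdot+t))\,dt$, and $t\mapsto\ell(f(\cdot+t))$ is continuous. Hence the set $H(l,v)$ of all these $h$, as $y$ and $\chi$ vary, has the stated property. The last claim follows by taking $f(s)=\cos(\xi s)$.
\end{proof}

For $h\in\cH_\psi$, an $R$-admissible $\rho$, and $|a|<R$, we write
\[
G_\rho(a,b):=\int\rho(as+b)\,h(s)\,ds .
\]
In all one-dimensional statements below, admissibility is only needed with $k=0$.

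\subsubsection{Properties of the spectrum}

The next lemma is the construction of Ingham~\cite{ingham34}, combined with a diagonal argument.

\begin{lemma}
\label{LemKappa}
Let $\Omega\geq1$ be non-decreasing with $J(\Omega)<\infty$, and let $W_n(r):=(1+r)^n\Omega(nr)$. Then there is an even entire function $\kappa$, real on $\R$, with $\kappa(0)=1$, $\supp\widehat\kappa\subseteq[-1,1]$, and $|\kappa(z)|\leq C_ne^{|\im z|}/W_n(|z|)$ for all $n\in\N$ and $z\in\C$.
\end{lemma}

\begin{proof}
Since $J(W_n)<\infty$, there are $j_1<j_2<\cdots$ with $\sum_{j\geq j_n}2^{-j}\lceil\log W_n(2^{j+1})\rceil\leq2^{-n}/e$. Let $N_j:=\lceil\log W_n(2^{j+1})\rceil$ for $j_n\leq j<j_{n+1}$, and $\kappa(z):=\prod_{j\geq j_1}\sinc(ez/2^j)^{N_j}$. We have $\sum_jeN_j2^{-j}\leq1$ and $|\sinc z|\leq e^{|\im z|}\min(1,1/|z|)$. Hence $|\kappa(z)|\leq e^{|\im z|}$ everywhere, and $|\kappa(z)|\leq e^{|\im z|-N_j}$ for $|z|\geq2^j$. This gives the bounds, and the Paley--Wiener theorem gives the support.
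\end{proof}

Now let $J(M_\rho)<\infty$ and take $\kappa$ for $\Omega=M_\rho$. The space $\cS_\rho$ is invariant under dilations and under multiplication by bounded continuous functions. Since $W_n(r+r')\leq W_{2n}(r)W_{2n}(r')$, it is also invariant under translations and convolutions. For a bounded interval $I$, multiply $\kappa(\delta\,\cdot)$ by the inverse Fourier transform of $\mathbf 1_I$. The result lies in $\cS_\rho$, and its Fourier transform is a mollification of $\mathbf 1_I$ at scale $\delta$. In this way we obtain filters with arbitrarily narrow transition regions, as well as arbitrarily fine partitions of unity on the Fourier side. In particular,
\[
\phi^\eps(t):=\kappa(\eps t)\,\frac{\sin(2\eps t)}{\pi t}=\eps\phi^1(\eps t),\qquad\eps>0,
\]
is a filter whose Fourier transform equals $1$ on $[-\eps,\eps]$ and vanishes outside $[-3\eps,3\eps]$.

\begin{lemma}
\label{LemSpec}
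Let $\rho\in C^0(\R)$ with $J(M_\rho)<\infty$.
\begin{enumerate}
\item\label{Spec1} Let $q\in L^1(\R)$ be bounded and continuous with $\rho q\in L^1(\R)$. If $\supp\widehat q$ is compact and disjoint from $\Sigma(\rho)$, then $\int\rho q\,dt=0$.
\item\label{Spec2} The function $\rho*\phi^\eps$ is entire, and $|(\rho*\phi^\eps)(z)|\leq C_{\eps,\delta}\,e^{3\eps|\im z|}M_\rho((1+\delta)|\re z|)$ for all $\delta>0$. For real $z$ and $\eps\geq1$, the constant can be chosen independently of $\eps$. Moreover, $\rho*\phi^\eps\to\rho$ pointwise on $\R$ as $\eps\to\infty$.
\item\label{Spec3} If $\eps>\tau(\rho)$, then $\rho=\rho*\phi^\eps$. We have $\Sigma(\rho)\subseteq\{0\}$ if and only if $\rho$ is entire of type zero.
\item\label{Spec4} If $0$ is an isolated point of $\Sigma(\rho)$, then $\rho_0$ is well-defined and entire of type zero. If $\rho$ is $R$-admissible, then so are $\rho_0$ and all its derivatives.
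\end{enumerate}
\end{lemma}

\begin{proof}
For \ref{Spec1}, let $\eps$ be small. Then $q\,\kappa(\eps\,\cdot)\in\cS_\rho$ has a Fourier transform with compact support disjoint from $\Sigma(\rho)$. A sufficiently fine partition of unity splits it into finitely many functions, each of which integrates to zero against $\rho$ by Definition~\ref{DefSpec}. Now let $\eps\to0$.

Part \ref{Spec2} follows from $(\rho*\phi^\eps)(z)=\int\rho(t)\phi^\eps(z-t)\,dt$, Lemma~\ref{LemKappa}, the bound $|\rho(x-t)|\leq M_\rho((1+\delta)|x|)M_\rho(K|t|)$ from \eqref{EqSplit}, and $\int\phi^1dt=1$.

By \ref{Spec1}, two filters whose Fourier transforms agree near $\Sigma(\rho)$ have the same convolution with $\rho$. Together with \ref{Spec2}, this proves the first claim of \ref{Spec3} and shows that $\rho_0$ is well-defined, with $\rho_0=\rho*\phi^\eps$ for all small $\eps$. Since $J(M_\rho)<\infty$ implies $\log M_\rho(r)=o(r)$, the bound in \ref{Spec2} shows that $\rho_0$ is of type zero, and likewise $\rho$ if $\Sigma(\rho)\subseteq\{0\}$. Admissibility follows from \ref{Spec2}, Cauchy's estimates, and \eqref{EqDom}. Finally, if $\rho$ is of type zero, then by the Paley--Wiener theorem the Fourier transform of $\rho\,\kappa(\eps\,\cdot)$ is supported in $[-\eps,\eps]$. Letting $\eps\to0$ gives $\Sigma(\rho)\subseteq\{0\}$.
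\end{proof}

\subsubsection{The non-zero frequencies}

\begin{proposition}
\label{PropFreq}
Let $\psi$ be a growth function, let $\rho$ be $R$-admissible with $J(M_\rho)<\infty$, let $h\in\cH_\psi$, and let $I\subseteq(0,R)$ be non-empty and open.
\begin{enumerate}
\item\label{Freq1} If $G_\rho=0$ on $I\times\R$, then $\widehat h=0$ on $\Sigma^*(\rho)I$.
\item\label{Freq2} If $\widehat h=0$ on $\Sigma^*(\rho)I$, then for every filter $\phi$ and $(a,b)\in I\times\R$,
\[
G_\rho(a,b)=\int(\rho*\phi)(as+b)\,h(s)\,ds=\int\rho(as+b)\,(h*\phi)(s)\,ds .
\]
\item\label{Freq3} If $\widehat h=0$ on $\Sigma^*(\rho)I$, $\psi$ is log-convex, and $0$ is an accumulation point of $\Sigma(\rho)$, then $G_\rho=0$ on $I\times\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
For \ref{Freq1}, we use a reproducing formula of ridgelet type (compare \cite{sm17}). Let $a_0\in I$ and $\xi_0\in\Sigma^*(\rho)$, where $\xi_0>0$ without loss of generality. Choose $\phi\in\cS_\rho$ with $\int\rho\phi\,dt\neq0$ and $\supp\widehat\phi$ close to $\xi_0$, and let $\chi(s):=\kappa(\eps s)e^{-\ii a_0\xi_0s}$. For small $\eps$, the quotients $-\eta/\xi$ with $\xi\in\supp\widehat\phi$ and $\eta\in\supp\widehat\chi$ lie in a compact interval $I_0\subset I$. Fourier inversion and the substitution $\eta=-a\xi$ give
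\[
\phi(t)\chi(s)=\int_{I_0}\Theta_a(t-as)\,da,\qquad\Theta_a(b):=\frac1{4\pi^2}\int\xi\,\widehat\phi(\xi)\,\widehat\chi(-a\xi)\,e^{\ii\xi b}\,d\xi .
\]
Here $\Theta_a=(2\pi\ii a)^{-1}\phi'*\chi(-\cdot/a)$. We have $\phi'=\phi*(\phi^{\sigma})'$ for large $\sigma$, and $(\phi^\sigma)'\in\cS_\rho$ by Cauchy's estimates. Hence $\Theta_a$ satisfies the bounds defining $\cS_\rho$ uniformly in $a\in I_0$. Multiplying by $\rho(t)h(s)$ and integrating, we obtain
\[
\int\rho\phi\,dt\cdot\int h\chi\,ds=\int_{I_0}\int\Theta_a(b)\,G_\rho(a,b)\,db\,da=0 .
\]
Letting $\eps\to0$ yields $\widehat h(a_0\xi_0)=0$.

For \ref{Freq2}, we write $\int(\rho*(\phi^\eps-\phi))(as+b)h(s)\,ds=\int\rho q\,dt$, where
\[
q(t):=\int(\phi^\eps-\phi)(t-as-b)\,h(s)\,ds,\qquad\widehat q(\xi)=e^{-\ii b\xi}\big(\widehat{\phi^\eps}(\xi)-\widehat\phi(\xi)\big)\,\widehat h(a\xi).
\]
The function $\widehat q$ has compact support and vanishes near $0$. It also vanishes near every point of $\Sigma^*(\rho)$, because $\Sigma^*(\rho)I$ is open. Thus $\int\rho q\,dt=0$ by Lemma~\ref{LemSpec}~\ref{Spec1}. Letting $\eps\to\infty$ and using Lemma~\ref{LemSpec}~\ref{Spec2} gives the first identity. The second one is the first identity for the filter $a^{-1}\phi(\cdot/a)$, after a change of variables.

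For \ref{Freq3}, fix $(a,b)\in I\times\R$. Replacing $\psi$ by a suitable $\psi_\theta$, we may assume that $\rho(as+b)=o(\psi(|s|))$ and $\int\psi(|s|)|h(s)|\,ds<\infty$. Choose $[a_1,a_2]\subset I$ with $a_1<a_2$ and a filter $\phi$ such that $\widehat\phi=1$ on $[-a_1,a_1]$ and $\widehat\phi=0$ outside $[-a_2,a_2]$. For positive $\eps\in\Sigma(\rho)$, let $\phi_\eps:=\eps\phi(\eps\,\cdot)$ and $h_\eps:=h*\phi_\eps$. We claim that
\begin{equation}
\label{EqLow}
\sup_\eps\int\psi(|s|)\,|h_\eps(s)|\,ds<\infty .
\end{equation}
Fix $s\neq0$ and let $n:=\lfloor\lambda(|s|)\rfloor$. By \eqref{EqTangent}, $x^nh(x)$ is integrable. Since $\widehat h$ vanishes on intervals accumulating at $0$, we get $\int x^nh(x)\,dx=0$. Moreover, $\widehat h$ vanishes on $\pm\eps I$, which contains the supports of all derivatives of $\widehat{\phi_\eps}$ of positive order. Therefore $(\widehat h\,\widehat{\phi_\eps})^{(n)}=\widehat h^{(n)}\widehat{\phi_\eps}$, and so
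\[
s^nh_\eps(s)=\int\big(\phi_\eps(s-x)-\phi_\eps(s)\big)\,x^nh(x)\,dx .
\]
By \eqref{EqTangent}, we have $\psi(|s|)|x/s|^n\leq\max(1,|s/x|)\psi(|x|)$. Hence
\[
\psi(|s|)|h_\eps(s)|\leq\int K_\eps(s,x)\,\psi(|x|)|h(x)|\,dx,\qquad K_\eps(s,x):=|\phi_\eps(s-x)-\phi_\eps(s)|\max(1,|s/x|).
\]
If $|x|\geq|s|/2$, then $K_\eps(s,x)\leq2|\phi_\eps(s-x)|+2|\phi_\eps(s)|$. If $|x|<|s|/2$, then the mean value theorem gives $K_\eps(s,x)\leq C\eps(1+\eps|s|)^{-2}$, as $\phi$ is a Schwartz function. Thus $\int K_\eps(s,x)\,ds$ is bounded uniformly in $x$ and $\eps$, which proves \eqref{EqLow}.

Now let $\eps\to0$ within $\Sigma(\rho)$. Then $h_\eps\to0$ uniformly. Together with \eqref{EqLow}, $\rho(as+b)=o(\psi(|s|))$, and \ref{Freq2}, this gives $G_\rho(a,b)=\int\rho(as+b)h_\eps(s)\,ds\to0$.
\end{proof}

\subsubsection{Unique continuation in the weight}

The following result takes the place of Wiener's Tauberian theorem.

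\begin{proposition}
\label{PropCont}
Let $\psi$ be log-convex, let $\rho$ be $R$-admissible, and let $h\in\cH_\psi$. Assume that $G_\rho=0$ on $E\times\R$ for a set $E\subseteq(0,R)$ of positive measure. Then $G_\rho=0$ on $(-R,R)\times\R$ in each of the following cases:
\begin{enumerate}
\item\label{Cont1} $J(\psi)=\infty$.
\item\label{Cont2} $J(\psi)<\infty$, and $\rho$ is entire of type zero and non-polynomial.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $b_0\in\R$ and any $c<R$ such that $E\cap(0,c)$ has positive measure. We replace $\rho$ by a multiple of $\rho(c\,\cdot+b_0)$, $E$ by $c^{-1}E\cap(0,1)$, and $\psi$ by a suitable $\psi_\theta$. Then
\[
|\rho(t)|\leq\psi(|t|)\quad\text{for all }t,\qquad\int\psi(|s|)|h(s)|\,ds<\infty .
\]
It suffices to prove that $G_\rho(\cdot,0)=0$ on $I:=[-\theta_0,\theta_0]$, for every $\theta_0<1$ such that $E\cap I$ has positive measure. Fix $\theta_1\in(\theta_0,1)$. By \eqref{EqSplit}, there is some $K$ with
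\begin{equation}
\label{EqSplit2}
|as+b|\leq\max(\theta_1|s|,K|b|)\qquad\text{for }a\in I .
\end{equation}
The function $D(r):=\omega(r/\theta_1)-\omega(r)$ is non-decreasing and satisfies $D(r)\geq\lambda(r)\log(1/\theta_1)$. Its monotonicity gives
\begin{equation}
\label{EqTail}
\int_{\theta_1|s|>r}\psi(\theta_1|s|)\,|h(s)|\,ds\leq Ce^{-D(r)} .
\end{equation}

\emph{Case \ref{Cont1}, Step 1: a divergent series.} Let $r_j:=4^j$, $D_j:=D(r_j)$, and $S_j:=1+\sum_{i=1}^jD_i/r_i$. We have $\omega(r_j)-\omega(r_{j-1})\leq\lambda(r_j)\log4\leq CD_j$. Summing twice, we obtain
\begin{equation}
\label{EqSum}
\sum_{i=1}^j\frac{\omega(r_i)}{r_i}\leq CS_j .
\end{equation}
Since $J(\psi)=\infty$, it follows that $S_j\to\infty$. For $j_0<j_1$, we have $\sum_{j_0<j\leq j_1}(S_j-S_{j-1})/S_j\geq1-S_{j_0}/S_{j_1}$. This is the Abel--Dini argument, and it yields
\begin{equation}
\label{EqDini}
\sum_{j\geq1}\frac{D_j}{r_jS_j}=\infty .
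\end{equation}

\emph{Step 2: the averaging kernel.} For $N\in\N$, let $c_N$ be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with the probability density proportional to $\sinc(16t)^{2N}$. This density has mass at most $4(4\sin1)^{-2N}\leq e^{-N}$ outside $[-1/4,1/4]$. Hence $0\leq c_N\leq1$ on $\R$, and
\[
c_N(t)\geq1-e^{-N}\ \text{ for }|t|\leq\tfrac14,\qquad c_N(t)\leq e^{-N}\ \text{ for }|t|\geq1 .
\]
Moreover, $c_N$ is entire, and $|c_N(z)|\leq e^{32N|\im z|}$ by \ref{F2}. We define
\[
N_j:=\lceil\omega(r_j)+D_j+2j\rceil,\qquad\Pi_j(z):=\prod_{i=1}^jc_{N_i}(z/r_i),\qquad\Pi(t):=\lim_{j\to\infty}\Pi_j(t),\quad t\in\R .
\]
For $|t|\geq r_j$ we have $0\leq\Pi(t)\leq\Pi_j(t)\leq e^{-N_j}$. For $|t|\leq r_j$ we have $0\leq\Pi_j(t)-\Pi(t)\leq\sum_{i>j}e^{-N_i}$. Using $4<e^2$ and \eqref{EqSum}, we conclude that
\begin{align}
r_j\,\psi(r_j)\,\sup_\R|\Pi-\Pi_j|&\leq Ce^{-D_j},\label{EqPi1}\\
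\int_{|t|\geq r_j}\psi(|t|/4)\,\Pi(t)\,dt\leq\sum_{i\geq j}6r_i\,\psi(r_i)\,e^{-N_i}&\leq Ce^{-D_j},\label{EqPi2}\\
|\Pi_j(z)|&\leq\exp(CS_j|\im z|).\label{EqPi3}
\end{align}
In addition, $\Pi$ is continuous with $\Pi(0)>0$, so that $\int\Pi\,dt>0$.

\emph{Step 3: analytic approximation.} Fix $0<\delta\leq1/(4K)$. In this step the constants may depend on $\delta$, but not on $j$. For $a\in I$, let
\[
\Phi(a):=\int G_\rho(a,b)\,\Pi(b/\delta)\,db=\iint\rho(t)\,\Pi\Big(\frac{t-as}{\delta}\Big)\,h(s)\,dt\,ds .
\]
By \eqref{EqSplit2}, we have $|\rho(as+b)|\leq\psi(\theta_1|s|)\,\psi(|b|/(4\delta))$. Thus, by \eqref{EqPi2}, the integral converges absolutely and $\Phi$ is continuous. It vanishes on $E\cap I$. We approximate $\Phi$ by the entire functions
\[
\Phi_j(a):=\int_{\theta_1|s|\leq r_j}\int_{|t|\leq r_j}\rho(t)\,\Pi_j\Big(\frac{t-as}{\delta}\Big)\,h(s)\,dt\,ds .
\]
By \eqref{EqPi3} and \eqref{EqSum}, there is some $C_1\geq1$ such that $|\Phi_j(a)|\leq e^{x_j}$ for $|\im a|\leq1$, where $x_j:=C_1r_jS_j$. For $a\in I$, the difference $\Phi(a)-\Phi_j(a)$ consists of three parts, where we write $b=t-as$.
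\begin{itemize}
\item The region $\theta_1|s|>r_j$ contributes at most $Ce^{-D_j}$ by \eqref{EqTail}.
\item In the region $\theta_1|s|\leq r_j<|t|$, \eqref{EqSplit2} gives $r_j<|t|\leq K|b|\leq|b|/(4\delta)$. This region contributes at most $Ce^{-D_j}$ by \eqref{EqPi2}.
\item In the remaining region, replacing $\Pi$ by $\Pi_j$ costs at most $Ce^{-D_j}$ by \eqref{EqPi1}.
\end{itemize}
In the notation of \ref{F3}, with a rectangle of height one, we therefore have $\mathfrak m(x)\geq D_j-C$ for $x\geq x_j$. Since $x_{j+1}\geq4x_j$, \eqref{EqDini} gives
\[
\int_{x_1}^\infty\frac{\mathfrak m(x)+C}{x^2}\,dx\geq\frac34\sum_{j\geq1}\frac{D_j}{x_j}=\infty .
\]
Hence $\Phi=0$ on $I$ by \ref{F3}. In other words, $\int G_\rho(a,\delta t)\Pi(t)\,dt=0$ for all small $\delta$. Letting $\delta\to0$, with the integrable majorant $C\psi(|t|/4)\Pi(t)$, we obtain $G_\rho(a,0)=0$.

\emph{Case \ref{Cont2}.} By \ref{F2}, $\rho$ is not polynomially bounded on $\R$, so $\lambda(r)\to\infty$. Let
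\[
L(r):=r\int_r^\infty\frac{\omega(t)-\omega(r)}{t^2}\,dt=r\int_r^\infty\frac{\lambda(t)}{t^2}\,dt .
\]
This function is finite, non-decreasing, and satisfies $L\geq\lambda$ and $L'=(L-\lambda)/r$ almost everywhere. Let $Q$ be a closed rectangle with base $I$ inside the disc $\{|a|<\theta_1\}$. For $a\in Q$, $s\neq0$, and $r=\theta_1|s|$, we apply \ref{F2} with $\log^+|\rho(t)|\leq\omega(r)+(\omega(|t|)-\omega(r))_+$. This gives $\log|\rho(as)|\leq\omega(r)+CL(r)$. Hence, for large $r$, the entire function
\[
\Phi_r(a):=\int_{\theta_1|s|\leq r}\rho(as)\,h(s)\,ds
\]
is bounded by $e^{C_2L(r)}$ on $Q$. By \eqref{EqTail}, it differs from $\Phi:=G_\rho(\cdot,0)$ on $I$ by at most $Ce^{-D(r)}$. Thus $\mathfrak m(C_2L(r))\geq c_2\lambda(r)$ for some $c_2>0$ and all large $r$.

Suppose that $\int_1^\infty\mathfrak m(x)x^{-2}dx<\infty$. As $\mathfrak m$ is non-decreasing, $\mathfrak m(x)=o(x)$. Then $\lambda=o(L)$, and so $L'\geq L/(2r)$ for $r\geq r_*$, say. Substituting $x=C_2L(r)$ and writing $T(r):=L(r)/r$, we get
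\[
\infty>\int_{r_*}^\infty\frac{\lambda L'}{L^2}\,dr\geq\frac12\int_{r_*}^\infty\frac{\lambda}{rL}\,dr=\frac12\int_{r_*}^\infty\frac{-T'}{T}\,dr .
\]
The last integral diverges because $T(r)\to0$. This contradiction shows that \ref{F3} applies, and $\Phi=0$ on $I$.
\end{proof}

\subsubsection{The frequency zero}

Let $q\in C^2(\R)$ with $q,q',q''\in L^1(\R)$. For $\pm\im z\geq0$, define
\[
q_\pm(z):=\frac1{2\pi}\int_{\pm\xi>0}\widehat q(\xi)\,e^{\ii\xi z}\,d\xi .
\]
These functions are continuous, holomorphic in the open half-planes, bounded by $\|q\|_{L^1}+\|q''\|_{L^1}$, and tend to zero as $|z|\to\infty$. On $\R$ we have $q=q_++q_-$, and $q=2\re q_+$ if $q$ is real. Moreover,
\begin{equation}
\label{EqCauchy}
q_\pm(z)=\pm\frac1{2\pi\ii}\int\frac{q(x)}{x-z}\,dx\quad(\pm\im z>0),\qquad\lim_{t\to\infty}2\pi t\,q_+(\ii t)=\int q\,dx .
\end{equation}
Let $h\in\cH_\psi$, and let $f\in C^2(\R)$ be real with $f,f',f''=O(\psi_\theta(|\cdot|))$ for some $\theta<1$. By \eqref{EqCauchy} and dominated convergence, we have for real $z$ that
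\begin{equation}
\label{EqComm}
F[f,h](z):=\frac1{2\pi\ii}\int\frac{f(x)-f(z)}{x-z}\,h(x)\,dx=\pm\big((fh)_\pm(z)-f(z)h_\pm(z)\big).
\end{equation}
If $f$ is entire of type zero, then \eqref{EqComm} holds for all $\pm\im z\geq0$. In this case $F[f,h]$ is entire by Morera's theorem, and it is of type zero since $|F[f,h]|\leq C(1+|f|)$.

\begin{lemma}
\label{LemMom}
Let $\psi$ be log-convex and super-polynomial, and let $h\in\cH_\psi$.
\begin{enumerate}
\item\label{Mom1} If $\rho$ is $R$-admissible and non-polynomial and $G_\rho=0$ on $(0,R)\times\R$, then all moments of $h$ vanish.
\item\label{Mom2} If all moments of $h$ vanish and $J(\psi)=\infty$, then $h=0$.
\item\label{Mom3} Let $g$ be entire of type zero and non-polynomial, and let $g,g',g''$ be $R$-admissible. If all moments of $h$ vanish, then $G_g=0$ on $(0,R)\times\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For \ref{Mom1}, assume that the moments of order less than $n$ vanish. Since the distribution $\rho^{(n)}$ is non-zero, there is a real $\chi\in C_c^\infty(\R)$ such that $g:=\rho*\chi$ has $g^{(n)}(0)\neq0$. The difference between $g(t)$ and its Taylor polynomial of degree $n$ is at most $C|t|^{n+1}+C\psi(K|t|)\mathbf 1_{\{|t|\geq1\}}$ for some $K$. For small $a>0$ and $|as|\geq1$, log-convexity gives
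\[
\frac{\psi(Ka|s|)}{\psi(|s|/2)}\leq\frac{\psi(K)}{\psi(1/(2a))}=O(a^{n+1}).
\]
Therefore $0=\int g(as)h(s)\,ds=\frac{a^n}{n!}g^{(n)}(0)\int s^nh(s)\,ds+O(a^{n+1})$, and the $n$-th moment vanishes.

Now assume that all moments vanish. We claim that for every $\theta<1$,
\begin{equation}
\label{EqFlat}
|h_+(s)|\leq\frac{C(1+|s|)}{\psi(\theta|s|)},\qquad s\in\R .
\end{equation}
Fix $\theta'\in(\theta,1)$. Since $F[x^n,h]=0$, \eqref{EqComm} gives
\[
|s^nh_+(s)|\leq\|x^nh\|_{L^1}+\|(x^nh)''\|_{L^1}\leq C(n+1)^2\sup_{r\geq1}\frac{r^n}{\psi(\theta'r)},
\]
with $C$ independent of $n$. Let $r_0:=\theta|s|/\theta'\geq1$ and $n:=\lfloor\lambda(\theta|s|)\rfloor$. By \eqref{EqTangent}, the supremum is at most $r_0^{n+1}/\psi(\theta|s|)$. As $(n+1)^2(\theta/\theta')^n$ is bounded in $n$, and $h_+$ is bounded, \eqref{EqFlat} follows.

If $J(\psi)=\infty$, then \eqref{EqFlat} and \ref{F1} give $h_+=0$, which proves \ref{Mom2}.

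For \ref{Mom3}, let $f:=g(a\,\cdot+b)$ with $a\in(0,R)$. By \eqref{EqComm} and \eqref{EqFlat}, $F[f,h]$ grows at most linearly on $\R$, so it is a polynomial by \ref{F2}. By Hadamard's theorem, $f$ has a sequence of zeros $z_n$ with $|z_n|\to\infty$. At these points $F[f,h](z_n)=\pm(fh)_\pm(z_n)\to0$. Hence $F[f,h]=0$, and \eqref{EqCauchy} yields
\[
\lim_{t\to\infty}2\pi t\,g(\ii at+b)\,h_+(\ii t)=G_g(a,b)\qquad\text{for all }(a,b)\in(0,R)\times\R .
\]
Suppose that $G_g(a,b)\neq0$, and choose $q>1$ with $qa<R$. Comparing the limits for $qa$ and $a$, we see that $f(\ii qt)/f(\ii t)$ is bounded for large $t$. By iteration, $|f(\ii t)|=|f(-\ii t)|$ grows at most polynomially. Then $f$ is a polynomial by \ref{F2}, a contradiction.
\end{proof}

\subsubsection{Proof of Theorem~\ref{ThmLight}, Theorem~\ref{ThmClosure}, and Corollary~\ref{CorHeavy}}

For a unit vector $v$, let $I_v:=\{t>0:tv\in\cA\}$.

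\begin{proof}[Proof of Theorem~\ref{ThmLight}]
Since $J(\psi)=\infty$, the function $\psi$ is super-polynomial. If $l\in X^*$ vanishes on $\cP_\infty$, then $H(l,v)=\{0\}$ for all $v$ by Lemma~\ref{LemMom}~\ref{Mom2}, and $l=0$ by Lemma~\ref{LemProfile}. Thus $\cP_\infty$ is dense in $X$.

Now let $l\in X^*$ vanish on $\NN^{\rho,\cA}$, and let $V$ be the set of unit vectors $v$ for which $I_v$ has positive measure. By integration in polar coordinates, the cone $(0,\infty)V$ has positive Lebesgue measure. For $v\in V$ and $h\in H(l,v)$, Proposition~\ref{PropCont}~\ref{Cont1} and Lemma~\ref{LemMom}~\ref{Mom1} show that all moments of $h$ vanish. Hence, for all $n$ and $y$, the polynomial $a\mapsto l(y(a^\top\cdot)^n)$ vanishes on this cone, and thus identically. The functions $y(a^\top\cdot)^n$ span $\cP_\infty$, so $l=0$. The Hahn--Banach theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmClosure}]
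If $n(\rho)\geq0$, then $\rho_0$ is $R$-admissible by Lemma~\ref{LemSpec}~\ref{Spec4}. This gives $\cP_{n(\rho)}\subseteq C^k_\psi$ if $n(\rho)$ is finite. If $n(\rho)=\infty$, then $\rho_0$ is not polynomially bounded by \ref{F2}, so $\psi$ is super-polynomial and the inclusion holds again.

If $\rho$ is a polynomial, then $\Sigma^*(\rho)=\emptyset$ and $\NN^{\rho,\cA}=\cP_{n(\rho)}$, because the translates of $\rho$ span the polynomials of degree at most $n(\rho)$ and $\cA$ is open. So let $\rho$ be non-polynomial.

Suppose first that $J(\psi)=\infty$. The left-hand side is $X$ by Theorem~\ref{ThmLight}. If $\Sigma^*(\rho)\neq\emptyset$, then the right-hand side is $X$ by Theorem~\ref{ThmLight} applied to the cosine. Otherwise $\rho=\rho_0$ by Lemma~\ref{LemSpec}~\ref{Spec3}, and the right-hand side is $\overline{\cP_\infty}=X$.

Now suppose that $J(\psi)<\infty$, which implies $J(M_\rho)<\infty$. We claim that for every $h\in\cH_\psi$ and every non-empty open $I\subseteq(0,R)$,
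\begin{equation}
\label{EqEquiv}
G_\rho=0\text{ on }I\times\R\quad\Longleftrightarrow\quad\widehat h=0\text{ on }\Sigma^*(\rho)I\ \text{ and }\int s^jh(s)\,ds=0\text{ for }0\leq j\leq n(\rho).
\end{equation}
By Proposition~\ref{PropFreq}~\ref{Freq1}, we may assume in both directions that $\widehat h=0$ on $\Sigma^*(\rho)I$. There are three cases.
\begin{itemize}
\item If $0\notin\Sigma(\rho)$, then $\rho*\phi^\eps=0$ for small $\eps$. Both sides hold by Proposition~\ref{PropFreq}~\ref{Freq2}.
\item If $0$ is an accumulation point of $\Sigma(\rho)$, both sides hold by Proposition~\ref{PropFreq}~\ref{Freq3}.
\item If $0$ is an isolated point of $\Sigma(\rho)$, then $G_\rho=G_{\rho_0}$ on $I\times\R$ by Proposition~\ref{PropFreq}~\ref{Freq2}. This proves \eqref{EqEquiv} if $\rho_0$ is a polynomial. Otherwise, the forward implication follows from Proposition~\ref{PropCont}~\ref{Cont2} and Lemma~\ref{LemMom}~\ref{Mom1}, and the converse from Lemma~\ref{LemMom}~\ref{Mom3}, all applied to $\rho_0$.
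\end{itemize}
By Lemma~\ref{LemAdm}, removing the origin from $\cA$ changes neither of the two closures, so assume that $0\notin\cA$. Let $l\in X^*$. We apply \eqref{EqEquiv} with $I=I_v$ and $h\in H(l,v)$, for every $v$ with $I_v\neq\emptyset$. By Lemma~\ref{LemProfile}, $l$ vanishes on $\NN^{\rho,\cA}$ if and only if it vanishes on $\cT(\Sigma^*(\rho)\cA)$ and on all functions $y(a^\top\cdot)^j$ with $a\in\cA$ and $j\leq n(\rho)$. The latter span $\cP_{n(\rho)}$, since $\cA$ is open. The two spaces thus have the same annihilator, and hence the same closure.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorHeavy}]
Let $\Lambda:=\Sigma^*(\rho)\cA=-\Lambda$. If $\Lambda$ is dense in $\R^m$, then $\overline{\cT(\Lambda)}=X$ by Lemmas~\ref{LemAdm} and~\ref{LemProfile}, and Theorem~\ref{ThmClosure} applies.

Otherwise, there are $\xi_0\in\R^m$ and $\eps>0$ such that the cubes $\pm\xi_0+[-\eps,\eps]^m$ do not meet $\Lambda\cup\{0\}$. Take $\kappa$ from Lemma~\ref{LemKappa} for the function $\psi\Omega$, or for $\psi$ if $X=C^k_\psi$, and put $q(u):=\cos(\xi_0^\top u)\prod_{i=1}^m\kappa(\eps u_i)$. By the decay of $\kappa$ and H\"older's inequality, $l(f):=\int_{\R^m}f_1(u)q(u)\,du$ defines a non-zero element of $X^*$. Since $\widehat q$ is supported in the two cubes, $l$ vanishes on $\cT(\Lambda)+\cP_{n(\rho)}$. By Theorem~\ref{ThmClosure}, it vanishes on $\NN^{\rho,\cA}$.
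\end{proof}

\subsection{Proof of results in Section~\ref{SecBall}}

From now on, $\psi$ is an arbitrary growth function.

\begin{lemma}
\label{LemDiff}
Let $\rho$ be $R$-admissible, let $0\neq h\in\cH_\psi$, and assume that $G_\rho=0$ on $(-R,R)\times\R$.
\begin{enumerate}
\item\label{Diff1} For real $\chi\in C_c^2(\R)$, $|a|<R$, and $b\in\R$, the function $f:=(\rho*\chi)(a\,\cdot+b)$ satisfies $F[f,h]=0$.
\item\label{Diff2} It holds that $J(M_\rho)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g:=\rho*\chi$. Then $G_g$ and $G_{g'}$ vanish on $(-R,R)\times\R$, since $g'=\rho*\chi'$. For real $x\neq s$,
\[
\frac{f(x)-f(s)}{x-s}=\int_0^ag'\big(tx+(a-t)s+b\big)\,dt .
\]
Integrating against $h(x)\,dx$ proves \ref{Diff1}.

Fix $c\in(0,R)$. By \ref{Diff1} and \eqref{EqComm}, $g(as)h_+(s)=(g(a\,\cdot)h)_+(s)$ is bounded uniformly in $|a|\leq c$ and $s\in\R$. Taking the supremum over $a$ gives $M_g(c|s|)|h_+(s)|\leq C$. As $h_+\not\equiv0$, \ref{F1} shows that $J(M_g)<\infty$. Now Proposition~\ref{PropFreq}~\ref{Freq1} applies to $g$, and it shows that $\Sigma(g)$ is bounded because $\widehat h\not\equiv0$. By Lemma~\ref{LemSpec}~\ref{Spec2} and~\ref{Spec3} and Cauchy's estimates, $g$ is entire and $J(M_{g^{(j)}})<\infty$ for all $j$.

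To return to $\rho$, choose a real $\zeta\in C_c^\infty(\R)$ equal to $1$ near $0$, and let $\chi_1(t):=\zeta(t)\max(t,0)^3/6$. Then $\chi_1\in C_c^2(\R)$, and $\chi_1^{(4)}=\delta_0-\chi_0$ as distributions for some $\chi_0\in C_c^\infty(\R)$. Hence $\rho=(\rho*\chi_1)^{(4)}+\rho*\chi_0$, which proves \ref{Diff2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmBall}]
If $J(M_\rho)=\infty$, then $\tau(\rho)=\infty$, and both closures equal $X$ by Lemma~\ref{LemDiff}~\ref{Diff2} and Lemma~\ref{LemProfile}. Otherwise, let $h\in\cH_\psi$ and $I:=(0,R)$, so that $\Sigma^*(\rho)I=(-R\tau(\rho),R\tau(\rho))\setminus\{0\}$. If $G_\rho=0$ on $I\times\R$, then $\widehat h$ vanishes on this set by Proposition~\ref{PropFreq}~\ref{Freq1}. Conversely, if $\widehat h$ vanishes there, then $h*\phi^\eps=0$ for small $\eps$, and $G_\rho=0$ on $I\times\R$ by Proposition~\ref{PropFreq}~\ref{Freq2}. By Lemmas~\ref{LemAdm} and~\ref{LemProfile}, the two spaces have the same annihilator.
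\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmOrder}]
If both bandwidths are positive, the claim follows from Theorem~\ref{ThmBall}. If $\tau(\rho_1)=0$, then Proposition~\ref{PropFreq}~\ref{Freq2} shows that $G_{\rho_1}=0$ on $(0,R_1)\times\R$ whenever $\widehat h$ vanishes near $0$. Hence $\NN^{\rho_1,B_{R_1}}\subseteq\overline{\cT(B_\sigma)}$ for every $\sigma>0$, which settles the case that exactly one bandwidth is zero.

In the remaining case, $\rho_1$ and $\rho_2$ are entire of type zero by Lemma~\ref{LemSpec}~\ref{Spec3}. Suppose that neither closure contains the other. By the Hahn--Banach theorem and Lemma~\ref{LemProfile}, there are $h_1,h_2\in\cH_\psi$ such that $h_j$ is orthogonal to all $\rho_j(a\,\cdot+b)$ with $|a|<R_j$, but not to all neurons of the other family. After mollification, we find functions $f_j=(\rho_j*\chi_j)(a_j\,\cdot+b_j)$ with $|a_j|<R_j$, again of type zero, such that
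\[
\int f_1h_1\,ds=\int f_2h_2\,ds=0,\qquad\int f_1h_2\,ds\neq0,\qquad\int f_2h_1\,ds\neq0 .
\]
By Lemma~\ref{LemDiff}~\ref{Diff1} and \eqref{EqComm}, we have $f_j\,(h_j)_\pm=(f_jh_j)_\pm$ in the two half-planes. Therefore
\begin{equation}
\label{EqProd}
\big(f_1\,(h_2)_\pm\big)\cdot\big(f_2\,(h_1)_\pm\big)=(f_1h_1)_\pm\,(f_2h_2)_\pm .
\end{equation}
By \eqref{EqCauchy}, the right-hand side is bounded by $C/|\im z|^2$. So at each non-real point, one of the two factors on the left is bounded by $C/|\im z|$. Let $F_1:=F[f_1,h_2]$ and $F_2:=F[f_2,h_1]$. Then \eqref{EqComm} gives $\min(|F_1|,|F_2|)\leq C/|\im z|$. By \ref{F4} and symmetry, we may assume that $F_1\equiv0$.

By \eqref{EqComm} and \eqref{EqCauchy}, $2\pi t\,f_1(\ii t)(h_2)_+(\ii t)$ then tends to $\int f_1h_2\,ds\neq0$ as $t\to\infty$. The right-hand side of \eqref{EqProd} is $o(t^{-2})$ at $z=\ii t$, so $t\,f_2(\ii t)(h_1)_+(\ii t)\to0$. It follows that
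\[
\lim_{t\to\infty}2\pi t\,F_2(\ii t)=\int f_2h_1\,ds\neq0 .
\]
In particular, $|F_2(\ii t)|=|F_2(-\ii t)|\to0$. By \ref{F2}, $F_2$ is a polynomial, and hence $F_2\equiv0$. This contradicts the last limit.
\end{proof}

\end{document}
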